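\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}
\usepackage{hyperref}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\gid}{\xrightarrow{\;d\;}}
\newcommand{\gip}{\xrightarrow{P}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcounter{example}
\newenvironment{example}[1][]{\refstepcounter{example}\par\medskip
  \noindent\textit{Example~\theexample~(#1).}\ }{\medskip}

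\title{A Short Proof of the Limit Theorems for\\ Sample Splitting Residuals of Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fit of a time series model is usually judged by the serial dependence of its residuals, and parameter estimation changes the null distribution of such diagnostics.
Davis and Fernandes determined this change when the parameter is estimated from the first $f_n$ observations and residuals are computed for the last $l_n$.
They treated the autocorrelation function (ACF), the ACF of the squares and the auto-distance correlation function (ADCF) by three separate arguments.
We obtain all three limits from one proposition, proved with the mean value inequality and the martingale central limit theorem.
For the ADCF this removes the need for weak convergence of empirical characteristic functions on compact sets and for the accompanying tail estimates.
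Two examples show that the theorems as first stated fail in exceptional cases, involving the initial values and the weight measure.
We state the corrections, which leave the applications to ARMA and GARCH models with Gaussian weights unchanged.
\end{abstract}

\section{Introduction}

Residuals from a correctly specified time series model share a common parameter estimate, so they do not behave like the iid noise that they approximate.
The effect on the autocorrelation function (ACF) goes back to \citet{BoxPierce}, and the effect on the auto-distance correlation function (ADCF) was found by \citet{DMMW} and \citet{WanDavis}.
\citet{DF} studied both statistics when the first $f_n$ of $n$ observations are used for estimation and the last $l_n$ for assessment.
Their limit theorems show that the choice $f_n=n/2$, $l_n=n$ often restores the iid limit, which carries the half-sample device of \citet{Durbin} over to time series.

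In that paper each statistic is expanded term by term, and joint normality is established separately each time.
The proof for the ADCF is the longest.
It shows weak convergence in $\mathcal C(K)$ for compact $K\subset\R^2$ by a uniform ergodic theorem, and controls the integral outside $K$ through a six-term decomposition.
It also draws on three propositions of \citet{WanDavis} and a functional limit theorem of \citet{DMMW}.

Our proof centers the statistic before expanding it, and differentiates in the norm in which the statistic is measured.
Up to negligible terms, each of the three statistics is then built from an average of one smooth function $F$ of consecutive residuals.
This function takes values in a Hilbert space and gives a martingale difference when evaluated at the true noise.
One application of the mean value inequality and one martingale array handle every such $F$ and every split.
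Apart from elementary facts, we use only the ergodic theorem, the scalar martingale central limit theorem and the usual tightness criterion in Hilbert space.

The ingredients are known.
Linearizing an average in an estimated parameter is the method of \citet{Pierce} and \citet{Randles}, and \citet{WestMcCracken} apply it to separate estimation and evaluation samples.
Products of centered exponentials appear as the leading term in \citet{DMMW}, and \citet{DF} use a martingale array on the overlap of the two splits.
The Hilbert space view of distance covariance is developed by \citet{Lyons}.
\citet{DizCastro} combine this view with a Hilbert space central limit theorem for observed series; see \citet{ChenWhite} for general theorems of that kind.
Closest to our argument is \citet{Tao}, who follow \citet{Escanciano} and prove an $L^2$ limit theorem under sample splitting.
Their process is linear in the residual, and their model is twice differentiable.
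\citet{LiXuZhou} treat kernel dependence measures of residuals as $U$-statistics.
Our contribution is the reduction of all three theorems to one short argument, with a single derivative and no additional moments.

The theorems of \citet{DF} cannot be proved exactly as printed, because they are false in some exceptional cases.
First, their assumption on the initial values does not control products of the initialization error with the noise.
For the two ACF theorems we keep their hypotheses unchanged and display the resulting term, which their proof treats as negligible.
Second, their condition on the ADCF weight measure leaves two strips of the plane uncontrolled.
We use the condition that their tail estimates require, and for weights without a finite second moment we add a bound on the products just mentioned.
For Gaussian weights our ADCF theorem is exactly theirs.
All comparisons refer to the arXiv version of March 2024; we have not checked them against the journal version.

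Section~\ref{sec-acf} illustrates the idea for an autoregression, states the general proposition and applies it to the ACF of the residuals and of their squares.
Section~\ref{sec-adcf} treats the ADCF, and Section~\ref{sec-ex} gives the counterexamples.
The proofs are in the Appendix and do not depend on Section~\ref{sec-ex}.

\section{Asymptotics for the Residual ACF}
\label{sec-acf}

\subsection{Autoregressive model}

As motivation, let $X_j=\beta X_{j-1}+Z_j$ with $|\beta|<1$ and noise variance $\sigma^2$.
Estimate $\beta$ by least squares from the first half of the data and compute all $n$ residuals.
To first order, $\sqrt n$ times the residual ACF at lag $h$ is
\[
\frac1{\sqrt n}\sum_{j\le n/2}(W_j-2V_j)+\frac1{\sqrt n}\sum_{j>n/2}W_j,
\qquad W_j=\frac{Z_{j-h}Z_j}{\sigma^2},\quad V_j=\frac{\beta^{h-1}(1-\beta^2)X_{j-1}Z_j}{\sigma^2}.
\]
This is a single sum of martingale differences.
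Here $V_j$ is the orthogonal projection of $W_j$ on the score $X_{j-1}Z_j$, so $W_j-2V_j$ is a reflection of $W_j$ and also has variance one.
The limit is therefore standard normal.
The general proof produces the same kind of representation, with $W_j$ allowed to be a function.

\subsection{General framework}

Let $\{Z_j\}_{j\in\mathbb Z}$ be iid with mean zero and variance $\sigma^2\in(0,\infty)$.
We observe $X_1,\dots,X_n$ from a causal and invertible model
\[
X_j=g(Z_{-\infty:j};\bbeta_0),\qquad Z_j=\eta(X_{-\infty:j};\bbeta_0),\qquad \bbeta_0\in\R^p .
\]
Thus $\cF_j=\sigma(X_k,\,k\le j)=\sigma(Z_k,\,k\le j)$.
Put $Z_j(\bbeta)=\eta(X_{-\infty:j};\bbeta)$, and let $\hat Z_j(\bbeta)$ be the same expression with the unobserved values $X_k$, $k\le0$, replaced by zero.

The split sizes $f_n,l_n\le n$ are such that $f_n/n$ and $l_n/n$ have positive limits.
Define
\[
k_{ra}=\lim_{n\to\infty} l_n/f_n,\qquad k_{ov}=\lim_{n\to\infty}\max\{0,f_n+l_n-n\}/f_n .
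\]
With $\hat\bbeta=\hat\bbeta_{f_n}$ the estimate from the first $f_n$ observations, write
\[
\tilde Z_j=Z_j(\hat\bbeta),\qquad \hat Z_j=\hat Z_j(\hat\bbeta),\qquad e_j=\hat Z_j-\tilde Z_j,\qquad J_k=\{n-l_n+k+1,\dots,n\}.
\]
The assumptions are those of \citet{DF}, except that we need the third only for the estimator $\hat\bbeta$.

\begin{assumption}\label{a1}
We have $\sqrt n(\hat\bbeta_n-\bbeta_0)=n^{-1/2}\sum_{j=1}^n\bfm_j+o_P(1)$, where $\bfm_j=\bfm(Z_{-\infty:j};\bbeta_0)$ satisfies $E[\bfm_j\mid\cF_{j-1}]=\mathbf 0$ and $E\|\bfm_0\|^2<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
For some $\delta_0>0$, $Z_j(\bbeta)$ is continuously differentiable on $\|\bbeta-\bbeta_0\|\le\delta_0$, and its gradient $\bL_j(\bbeta)$ satisfies $E\sup_{\|\bbeta-\bbeta_0\|\le\delta_0}\|\bL_0(\bbeta)\|^2<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
For $k=1,2$, $\sum_{j=1}^n|e_j|^k=o_P(\sqrt n)$.
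\end{assumption}

Fix $h\ge1$ and let $\bZ_j(\bbeta)=(Z_{j-h}(\bbeta),\dots,Z_j(\bbeta))^\T$, with Jacobian matrix $\dot\bZ_j(\bbeta)$.
We abbreviate $\bZ_j=\bZ_j(\bbeta_0)$, $\tilde\bZ_j=\bZ_j(\hat\bbeta)$ and $\bL_j=\bL_j(\bbeta_0)$.
All of the limit theory is contained in the following result.

\begin{proposition}\label{prop}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $F$ be a continuously differentiable map from $\R^{h+1}$ to a real separable Hilbert space $H$.
Put $W_j=F(\bZ_j)$ and suppose that
\begin{equation}\label{eq-F}
E[W_j\mid\cF_{j-1}]=0,\qquad E\|W_0\|^2<\infty,\qquad E\sup_{\|x\|\le1}\|F'(\bZ_0+x)\|^2<\infty .
\end{equation}
Then, with $D=E[F'(\bZ_0)\dot\bZ_0(\bbeta_0)]$,
\[
\frac1{\sqrt{l_n}}\sum_{j\in J_0}F(\tilde\bZ_j)\gid G+\sqrt{k_{ra}}\,D\bQ\quad\text{in }H .
\]
Here $(G,\bQ)$ is centered Gaussian, $G$ has the covariance of $W_0$, $\bQ$ has the covariance of $\bfm_0$, and
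\begin{equation}\label{eq-cross}
\sqrt{k_{ra}}\,E[\langle a,G\rangle\bQ]=k_{ov}\,E[\langle a,W_0\rangle\bfm_0],\qquad a\in H .
\end{equation}
Each of the first $h$ summands is $O_P(1)$, so any of them may be omitted.
\end{proposition}

Consider now the residual ACF $\hat\rho^{\hat Z}_{l_n}(k)=\sum_{j\in J_k}\hat Z_{j-k}\hat Z_j\big/\sum_{j\in J_0}\hat Z_j^2$.
Let $M_1$ and $M_2$ be the $h\times p$ matrices with $k$th rows $E[Z_0\bL_k^\T]$ and $E[Z_0Z_k\bfm_k^\T]$, and set
\begin{equation}\label{eq-Sigma}
\Sigma_h=I_h+\sigma^{-4}\big(k_{ov}M_1M_2^\T+k_{ov}M_2M_1^\T+k_{ra}M_1\Var(\bQ)M_1^\T\big).
\end{equation}
The initial values enter through the vector $\mathbf b_n$ with components
\begin{equation}\label{eq-b}
b_n(k)=\frac1{\sigma^2\sqrt{l_n}}\sum_{j\in J_k}(Z_{j-k}e_j+e_{j-k}Z_j),\qquad k=1,\dots,h .
\end{equation}

\begin{theorem}\label{thm-acf}
Under Assumptions~\ref{a1}--\ref{a3},
\[
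\sqrt{l_n}\big(\hat\rho^{\hat Z}_{l_n}(1),\dots,\hat\rho^{\hat Z}_{l_n}(h)\big)^\T=\mathbf S_n+\{1+o_P(1)\}\mathbf b_n,\qquad \mathbf S_n\gid\mathcal N_h(\mathbf 0,\Sigma_h).
\]
Hence the left side converges to $\mathcal N_h(\mathbf 0,\Sigma_h)$ whenever $\mathbf b_n=o_P(1)$.
This is the case if $Z_0$ is bounded or if $\sum_{j=1}^ne_j^2=O_P(1)$.
\end{theorem}

Theorem~1 of \citet{DF} is this statement without $\mathbf b_n$.
Their proof discards that term by the Cauchy--Schwarz inequality, which under Assumption~\ref{a3} gives only $o_P(n^{1/4})$.
Example~\ref{ex1} shows that it can diverge.
For ARMA and GARCH models they verify the stronger bound $\sum_{j\le n}|e_j|=O_P(1)$, so there $\mathbf b_n=o_P(1)$.
The half-sample result can be read off from \eqref{eq-Sigma}.

\begin{corollary}\label{cor-acf}
In Theorem~\ref{thm-acf}, suppose that $\mathbf b_n=o_P(1)$ and $M_2=-M_1\Var(\bQ)$.
If $k_{ra}=2k_{ov}$, for instance if $f_n=\lfloor n/2\rfloor$ and $l_n=n$, then the limit is $\mathcal N_h(\mathbf 0,I_h)$.
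\end{corollary}

\subsection{ACF of squared residuals}

For volatility models one uses $\hat\rho^{\hat Z^2}_{l_n}(k)=\Gamma_n(k)/\Gamma_n(0)$, where
\[
\Gamma_n(k)=\sum_{j\in J_k}\hat Z_{j-k}^2\hat Z_j^2-\frac1{l_n}\Big(\sum_{j\in J_0}\hat Z_j^2\Big)^2 .
\]
Put $U_j=Z_j^2-\sigma^2$, $v=EU_0^2$ and $d_j=\hat Z_j^2-\tilde Z_j^2$.
Assumption~\ref{a3} is replaced by its analogue for squares.

\begin{assumption}\label{a4}
For $k=1,2$, $\sum_{j=1}^n|d_j|^k=o_P(\sqrt n)$.
\end{assumption}

Let $\tilde M_1$ and $\tilde M_2$ have $k$th rows $2E[U_0Z_k\bL_k^\T]$ and $E[U_0U_k\bfm_k^\T]$.
By stationarity and Assumption~\ref{a1}, these are the matrices of \citet{DF}.
Define $\tilde\Sigma_h$ and $\tilde{\mathbf b}_n$ by \eqref{eq-Sigma} and \eqref{eq-b} with $(\sigma^2,M_1,M_2,Z,e)$ replaced by $(v,\tilde M_1,\tilde M_2,U,d)$.

\begin{theorem}\label{thm-sq}
Under Assumptions~\ref{a1}, \ref{a2} and \ref{a4}, and with $0<v<\infty$,
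\[
\sqrt{l_n}\big(\hat\rho^{\hat Z^2}_{l_n}(1),\dots,\hat\rho^{\hat Z^2}_{l_n}(h)\big)^\T=\tilde{\mathbf S}_n+\{1+o_P(1)\}\tilde{\mathbf b}_n,\qquad \tilde{\mathbf S}_n\gid\mathcal N_h(\mathbf 0,\tilde\Sigma_h).
\]
Moreover $\tilde{\mathbf b}_n=o_P(1)$ if $Z_0$ is bounded or if $\sum_{j=1}^nd_j^2=O_P(1)$.
\end{theorem}

Corollary~\ref{cor-acf} carries over with the same substitutions.

\section{Asymptotics for the ADCF}
\label{sec-adcf}

Let $\mu$ be a Borel measure on $\R^2$, let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and let $\varphi$ be the characteristic function of $Z_0$.
For $k\ge0$ and $N=l_n-k$ define
\[
C_k(s,t)=\frac1N\sum_{j\in J_k}e^{is\hat Z_{j-k}+it\hat Z_j}-\Big(\frac1N\sum_{j\in J_k}e^{is\hat Z_{j-k}}\Big)\Big(\frac1N\sum_{j\in J_k}e^{it\hat Z_j}\Big).
\]
The residual ADCF is $\hat R^{\hat Z}_{l_n}(h)=\|C_h\|_\mu^2/\|C_0\|_\mu^2$.
The population version of its denominator is $T^Z(0)=\int|\varphi(s+t)-\varphi(s)\varphi(t)|^2d\mu$, which is taken to be positive.
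The weight measure is required to satisfy
\begin{equation}\label{eq-W}
\int\big[s^2(1\wedge t^2)+t^2(1\wedge s^2)\big]\,d\mu(s,t)<\infty .
\end{equation}

To describe the limit, write $u(z,s)=e^{isz}-\varphi(s)$ and
\[
\bnu_{1h}(s,t)=it\,E[u(Z_0,s)e^{itZ_h}\bL_h],\qquad \bnu_{2h}(s,t)=E[u(Z_0,s)e^{itZ_h}\bfm_h].
\]
Let $(G_h,\bQ)$ be centered Gaussian, where $G_h$ has the covariance structure of the random function $u(Z_0,s)u(Z_h,t)$, $\bQ$ is as before, and $\sqrt{k_{ra}}E[G_h\bQ]=k_{ov}\bnu_{2h}$.
Put $\xi_h=\sqrt{k_{ra}}\,\bnu_{1h}^\T\bQ$.
At the points $x=(s,t)$ and $x'=(s',t')$, the covariance of $G_h+\xi_h$ is
\begin{align}
&[\varphi(s-s')-\varphi(s)\overline{\varphi(s')}]\,[\varphi(t-t')-\varphi(t)\overline{\varphi(t')}]\nonumber\\
&\quad+k_{ov}\bnu_{1h}^\T(x)\overline{\bnu_{2h}(x')}+k_{ov}\bnu_{2h}^\T(x)\overline{\bnu_{1h}(x')}+k_{ra}\bnu_{1h}^\T(x)\Var(\bQ)\overline{\bnu_{1h}(x')}.\label{eq-cov}
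\end{align}
This determines its law, since changing $x$ to $-x$ conjugates the process.

\begin{theorem}\label{thm-adcf}
Let Assumptions~\ref{a1}--\ref{a3} and \eqref{eq-W} hold, and fix $h\ge1$.
Suppose that
\begin{equation}\label{eq-alt}
\int(s^2+t^2)\,d\mu<\infty\qquad\text{or}\qquad\sum_{j=1}^n(|Z_{j-h}|+|Z_{j+h}|)\,|e_j|=O_P(\sqrt n).
\end{equation}
Then
\[
l_n\hat R^{\hat Z}_{l_n}(h)\gid\|G_h+\xi_h\|_\mu^2\big/T^Z(0).
\]
\end{theorem}

Theorem~3 of \citet{DF} omits \eqref{eq-alt} and, in place of \eqref{eq-W}, assumes
\begin{equation}\label{eq-old}
\int\big[(1\wedge s^2)(1\wedge t^2)+(s^2+t^2)\,\ind(|s|\wedge|t|>1)\big]\,d\mu(s,t)<\infty .
\end{equation}
The two weight conditions differ only on the strips $|s|\le1<|t|$ and $|t|\le1<|s|$.
The tail estimates in their proof have the form $\min(t^2,s^2t^2)$ and $\min(s^2,s^2t^2)$, and integrating these requires \eqref{eq-W}.

If $\mu=\mu_1\times\mu_1$, each weight condition is equivalent to $\int s^2d\mu_1<\infty$.
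If $\mu_1$ is also finite, as it is for Gaussian weights, then the first alternative in \eqref{eq-alt} holds and Theorem~\ref{thm-adcf} has no additional hypothesis.
For any $\mu$, the second alternative holds if $Z_0$ is bounded or $\sum_{j\le n}e_j^2=O_P(1)$.

The three correction terms in \eqref{eq-cov} cancel in the following case.

\begin{corollary}
In Theorem~\ref{thm-adcf}, if $\bnu_{2h}=-\Var(\bQ)\bnu_{1h}$ and $k_{ra}=2k_{ov}$, then the limit is $\|G_h\|^2_\mu/T^Z(0)$.
\end{corollary}

\section{Two Counterexamples}
\label{sec-ex}

In both examples $\bbeta_0=0$, the parameter space is $[-1/4,1/4]$, $f_n=l_n=n$ and $h=1$.
The estimator is the sample mean, projected on the parameter space, so that $\bfm_j=Z_j$.

\begin{example}[Initial values]\label{ex1}
Let $X_j=\beta+Z_j$, where $Z_0$ is symmetric with $P(|Z_0|>x)=x^{-5}$ for $x\ge1$.
Take a smooth $\chi$ with $\chi(0)=1$ that vanishes off $(-1/2,1/2)$.
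Take a smooth nondecreasing $\tau$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
Define
\[
\eta(x_{-\infty:0};\beta)=x_0-\beta+\sum_{k\ge1}\chi(x_{-k})\{1-\chi(x_{-k+1})\}\,\tau(x_{-1}-k^{1/9}).
\]
The sum is locally finite, so $\eta$ is smooth.
The sum vanishes on every path of the model, so $\eta$ is a valid inverse and Assumptions~\ref{a1} and \ref{a2} hold.
On the zero-padded path at time $j$, only the term $k=j$ survives.
Hence for any estimator $e_1=0$ and $e_j=\tau(Z_{j-1}-j^{1/9})$ for $j\ge2$, and
\[
E[Z_{j-1}^ae_j^r]\asymp j^{(a-5)/9},\qquad a=0,\dots,4,\quad r\ge1 .
\]
In particular $\sum_{j\le n}e_j^2\le\sum_{j\le n}e_j=O_P(n^{4/9})$, which gives Assumption~\ref{a3}.

The sum $\sum_jZ_{j-1}e_j$ has independent terms, mean of exact order $n^{5/9}$ and standard deviation $O(n^{1/3})$.
By orthogonality, $\sum_je_{j-1}Z_j=O_P(n^{2/9})$.
So $b_n(1)$ has exact order $n^{1/18}$, and Theorem~\ref{thm-acf} gives $\sqrt n\,\hat\rho^{\hat Z}_n(1)\gip\infty$.

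For the squares, $d_j=e_j^2+2(Z_j-\hat\beta)e_j$, and Assumption~\ref{a4} holds because $Z_j$ is independent of $e_j$.
The sum $\sum_jU_{j-1}e_j^2$ has mean of exact order $n^{2/3}$ and standard deviation $O(n^{4/9})$.
The remaining parts of $\sum_j(U_{j-1}d_j+d_{j-1}U_j)$ are $O_P(n^{4/9})$.
Thus $\sqrt n\,\hat\rho^{\hat Z^2}_n(1)\gip\infty$.

For the ADCF let $\mu=\mu_1\times\mu_1$, where $\mu_1$ has mass $k^{-2}4^k$ at $2^{-k}$ for $k\ge1$.
Both \eqref{eq-W} and \eqref{eq-old} hold.
Take $k=\lceil\log_2n\rceil$ and $s=2^{-k}$.
Since $n^{-1}\sum_j|\hat Z_j|^3=O_P(1)$, Taylor's formula shows that $-C_1(s,s)/s^2$ is within $O_P(n^{-1})$ of the lag one sample covariance of the residuals.
That covariance has exact order $n^{-4/9}$.
The atom at $(s,s)$ therefore contributes a term of order $n^{1/9}(\log n)^{-4}$ to $n\|C_1\|_\mu^2$.
The proof in Section~\ref{app-adcf} that $\|C_0\|_\mu^2\gip T^Z(0)$ does not use \eqref{eq-alt}, so $n\hat R^{\hat Z}_n(1)\gip\infty$.
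\end{example}

\begin{example}[Weight measure]\label{ex2}
Let $X_j=\beta+\beta^2X_{j-1}+Z_j$ with $P(Z_0=\pm1)=1/2$, and let $d\mu=t^{-3/2}ds\,dt$ on $(0,1)\times(1,\infty)$.
This finite measure satisfies \eqref{eq-old} but not \eqref{eq-W}.
Assumptions~\ref{a1}--\ref{a3} and \eqref{eq-alt} hold, because $e_j=0$ for $j\ge2$.
Also $\bL_j=-1$, so $\xi_1=0$ and the proposed limit is finite.

With $a=\hat\beta^2$ we have $\hat Z_j=Z_j-\hat\beta-aZ_{j-1}$ for $j\ge2$.
Each of the eight values of $(Z_{j-2},Z_{j-1},Z_j)$ has relative frequency $1/8+O_P(n^{-1/2})$.
Hence, uniformly in $(s,t)$,
\[
|C_1(s,t)|=|\cos(as)\sin s\,\cos t\,\sin(at)|+O_P(n^{-1/2}).
\]
For small $a$, the square of the first term has $\mu$-integral at least $c\,a^{1/2}=c|\hat\beta|$ over $1/(2a)\le t\le1/a$, with a constant $c>0$.
As $n|\hat\beta|\gip\infty$ and $\|C_0\|_\mu$ is bounded, $n\hat R^{\hat Z}_n(1)\gip\infty$.
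\end{example}

\appendix
\section{Proofs}

We use $c$ for constants that need not be the same at each appearance, and we write $f=f_n$, $l=l_n$.
Three standard facts are needed.
\begin{enumerate}
\item[(i)] If the $V_j$ are identically distributed with $EV_0^2<\infty$, then $\max_{j\le n}|V_j|=o_P(\sqrt n)$, by the union bound.
\item[(ii)] If $\{V_j\}$ is stationary, ergodic and integrable, with values in a separable Hilbert space, then $n^{-1}\sum_j(V_j-EV_0)\to0$ in $L^1$ when $j$ runs over any nonrandom blocks of at most $n$ consecutive indices.
This is the ergodic theorem combined with stationarity.
It applies to every integrable function of the shifted noise sequence.
\item[(iii)] Let $\zeta_{nj}$ be real, square integrable martingale differences for $\{\cF_j\}$.
If $\sum_jE[\zeta_{nj}^2\mid\cF_{j-1}]$ tends in probability to a constant $w$, and $\sum_jE[\zeta_{nj}^2\ind(|\zeta_{nj}|>\varepsilon)]\to0$ for all $\varepsilon>0$, then $\sum_j\zeta_{nj}\gid\mathcal N(0,w)$ \citep[Corollary~3.1]{HallHeyde}.
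\end{enumerate}

\subsection{Proof of Proposition~\ref{prop}}

\emph{Linearization.}
Let $\bdelta=\hat\bbeta-\bbeta_0$, which is $O_P(n^{-1/2})$ by Assumption~\ref{a1}.
Let $\Lambda_j=\sup_{\|\bbeta-\bbeta_0\|\le\delta_0}\|\dot\bZ_j(\bbeta)\|$, which is square integrable by Assumption~\ref{a2}.
With probability tending to one, every $\bbeta$ on the segment from $\bbeta_0$ to $\hat\bbeta$ satisfies $\|\bZ_j(\bbeta)-\bZ_j\|\le\|\bdelta\|\Lambda_j$ for all $j$.
By (i), $\|\bdelta\|\max_{j\le n}\Lambda_j=o_P(1)$.
In particular
\begin{equation}\label{eq-close}
\max_{1\le j\le n}\|\tilde\bZ_j-\bZ_j\|=o_P(1),\qquad\sum_{j=1}^n(\tilde Z_j-Z_j)^2=O_P(1).
\end{equation}
The first relation proves the last assertion of the proposition, since $F$ is bounded on bounded sets.

Put $D_j=F'(\bZ_j)\dot\bZ_j(\bbeta_0)$ and, for $0<\varepsilon\le1\wedge\delta_0$,
\[
\omega_j(\varepsilon)=\sup\big\{\|F'(\bZ_j+x)\dot\bZ_j(\bbeta)-D_j\|:\ \|x\|\le\varepsilon,\ \|\bbeta-\bbeta_0\|\le\varepsilon\big\}.
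\]
Both $\|D_0\|$ and $\omega_0(\varepsilon)$ are at most $2\Lambda_0\sup_{\|x\|\le1}\|F'(\bZ_0+x)\|$, which is integrable by Cauchy--Schwarz.
By continuity and dominated convergence, $E\omega_0(\varepsilon)\to0$ as $\varepsilon\downarrow0$.
For each $\varepsilon$, the mean value inequality along the segment gives, with probability tending to one,
\[
\Big\|\frac1{\sqrt l}\sum_{j\in J_0}\{F(\tilde\bZ_j)-W_j-D_j\bdelta\}\Big\|\le\sqrt l\,\|\bdelta\|\cdot\frac1l\sum_{j\in J_0}\omega_j(\varepsilon).
\]
The first factor on the right is $O_P(1)$ and the second has mean $E\omega_0(\varepsilon)$, so the left side is $o_P(1)$.
By (ii), $l^{-1}\sum_{j\in J_0}D_j\gip D$.
Assumption~\ref{a1} now yields
\begin{equation}\label{eq-lin}
\frac1{\sqrt l}\sum_{j\in J_0}F(\tilde\bZ_j)=G_n+\sqrt{k_{ra}}\,D\bQ_n+o_P(1),\qquad
G_n=\frac1{\sqrt l}\sum_{j\in J_0}W_j,\quad\bQ_n=\frac1{\sqrt f}\sum_{j=1}^f\bfm_j .
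\end{equation}

\emph{Joint normality.}
For $a\in H$ and $\mathbf b\in\R^p$, the variable $\langle a,G_n\rangle+\mathbf b^\T\bQ_n$ is the sum of the martingale differences
\[
\zeta_{nj}=l^{-1/2}\ind(j>n-l)\langle a,W_j\rangle+f^{-1/2}\ind(j\le f)\,\mathbf b^\T\bfm_j,\qquad1\le j\le n .
\]
The Lindeberg condition holds because $|\zeta_{nj}|\le cn^{-1/2}(\|W_j\|+\|\bfm_j\|)$, and the variables in parentheses are identically distributed and square integrable.
The two indicators are both equal to one for $\max\{0,f+l-n\}$ indices, and this number divided by $\sqrt{lf}$ tends to $k_{ov}/\sqrt{k_{ra}}$.
So by (ii),
\[
\sum_{j=1}^nE[\zeta_{nj}^2\mid\cF_{j-1}]\gip E\langle a,W_0\rangle^2+\frac{2k_{ov}}{\sqrt{k_{ra}}}E[\langle a,W_0\rangle\,\mathbf b^\T\bfm_0]+E(\mathbf b^\T\bfm_0)^2 .
\]
By (iii), each linear functional of $(G_n,\bQ_n)$ has the required Gaussian limit.

Finally, let $P_r$ be the projection on the first $r$ vectors of an orthonormal basis of $H$.
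Martingale differences are orthogonal, so for every $n$ we have $E\|G_n\|^2=E\|W_0\|^2$ and $E\|G_n-P_rG_n\|^2=E\|W_0-P_rW_0\|^2$.
The last quantity tends to zero as $r\to\infty$, which makes $\{G_n\}$ tight.
Hence $(G_n,\bQ_n)\gid(G,\bQ)$, and \eqref{eq-lin} completes the proof.

\subsection{Proof of Theorems~\ref{thm-acf} and \ref{thm-sq}}

Take $\psi(z)=z$ for Theorem~\ref{thm-acf} and $\psi(z)=z^2-\sigma^2$ for Theorem~\ref{thm-sq}.
In both cases write $U_j,\tilde U_j,\hat U_j$ for the values of $\psi$ at $Z_j,\tilde Z_j,\hat Z_j$, and put $d_j=\hat U_j-\tilde U_j$ and $v=EU_0^2$.
We have
\begin{equation}\label{eq-l2}
\sum_{j=1}^n\big\{(\tilde U_j-U_j)^2+d_j^2+(\hat U_j-U_j)^2\big\}=o_P(\sqrt n).
\end{equation}
Indeed, the first term is bounded by \eqref{eq-close}; for the squares there is an extra factor $\max_{j\le n}(\tilde Z_j+Z_j)^2$, which is $o_P(\sqrt n)$ by (i) applied to $Z_j^2$.
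The second term is bounded by assumption, and the third is at most twice the sum of the other two.

Apply Proposition~\ref{prop} with $H=\R^h$ and $F(\bZ_j)=v^{-1}(U_{j-1}U_j,\dots,U_{j-h}U_j)^\T$.
Condition \eqref{eq-F} holds by independence, and $W_0$ has covariance $I_h$.
The $k$th row of $vD$ is
\[
E[U_0\psi'(Z_k)\bL_k^\T]+E[\psi'(Z_0)\bL_0^\T U_k],
\]
and the second term vanishes because $U_k$ is centered and independent of $\cF_0$.
Thus $vD=M_1$ and $vE[W_0\bfm_0^\T]=M_2$, or their versions with tildes.
By \eqref{eq-cross}, the limit in the proposition has covariance $\Sigma_h$ or $\tilde\Sigma_h$.

It remains to pass from $\tilde U$ to $\hat U$.
Since $\hat U_{j-k}\hat U_j-\tilde U_{j-k}\tilde U_j=\hat U_{j-k}d_j+d_{j-k}\tilde U_j$, Cauchy--Schwarz and \eqref{eq-l2} give
\[
\sum_{j\in J_k}\hat U_{j-k}\hat U_j=\sum_{j\in J_k}\tilde U_{j-k}\tilde U_j+\sum_{j\in J_k}(U_{j-k}d_j+d_{j-k}U_j)+o_P(\sqrt n).
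\]
Also $l^{-1}\sum_{j\in J_0}\hat U_j^2\gip v$, by \eqref{eq-l2} and the law of large numbers.
This proves the expansion in Theorem~\ref{thm-acf}.

For Theorem~\ref{thm-sq}, substituting $\hat Z_j^2=\hat U_j+\sigma^2$ gives
\[
\Gamma_n(k)=\sum_{j\in J_k}\hat U_{j-k}\hat U_j-\frac1l\Big(\sum_{j\in J_0}\hat U_j\Big)^2-\sigma^2B_k-k\sigma^4,\qquad0\le k\le h,
\]
where $B_k$ is the sum of the first $k$ and the last $k$ of the $\hat U_j$, $j\in J_0$.
By \eqref{eq-l2}, $\sum_{j\in J_0}\hat U_j=o_P(n^{3/4})$ and $B_k=o_P(n^{1/4})$.
The last three terms are therefore $o_P(\sqrt n)$, and the expansion follows in the same way.

For the sufficient conditions, note that for any $K>0$,
\[
\sum_{j\in J_k}|U_{j-k}d_j+d_{j-k}U_j|\le2K\sum_{j=1}^n|d_j|+2\Big(\sum_{j=1}^nU_j^2\ind(|U_j|>K)\Big)^{1/2}\Big(\sum_{j=1}^nd_j^2\Big)^{1/2}.
\]
The first term is $o_P(\sqrt n)$.
If $Z_0$ is bounded, the second vanishes for large $K$.
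If $\sum_jd_j^2=O_P(1)$, divide by $\sqrt n$ and let $n\to\infty$ and then $K\to\infty$.

\subsection{Proof of Theorem~\ref{thm-adcf}}
\label{app-adcf}

Let $H$ be $L^2(\mu)$, regarded as a real Hilbert space, and let $F(y,z)\in H$ be the function $(s,t)\mapsto u(y,s)u(z,t)$.
All functions below vanish on the axes, and off the axes $\mu$ is $\sigma$-finite by \eqref{eq-W}, so $H$ may be taken separable.
A sample covariance is unchanged by subtracting constants.
Hence for $k\in\{0,h\}$ and $N=l-k$,
\begin{equation}\label{eq-C}
C_k=\frac1N\sum_{j\in J_k}F(\hat Z_{j-k},\hat Z_j)-\bar u_1(s)\bar u_2(t),
\end{equation}
where $\bar u_1(s)$ and $\bar u_2(t)$ are the averages of $u(\hat Z_{j-k},s)$ and $u(\hat Z_j,t)$ over $j\in J_k$.

\emph{The main term.}
We have $|\partial u/\partial z|=|s|$ and
\begin{equation}\label{eq-u}
|u(z,s)|\le\min\{2,|s|(|z|+\sigma)\}\le c(1+|z|)(1\wedge|s|).
\end{equation}
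Let $\kappa(z)=\|s\,u(z,t)\|_\mu+\|t\,u(z,s)\|_\mu$.
By \eqref{eq-W}, \eqref{eq-u} and dominated convergence, $\kappa(z)/(1+|z|)$ is bounded and tends to zero as $|z|\to\infty$.
The same domination shows that $F$ is continuously differentiable, with $\|F'(y,z)\|\le\kappa(y)+\kappa(z)$ and $\|F(y,z)\|_\mu\le c(1+|y|)(1+|z|)$, and that
\begin{equation}\label{eq-lip}
\|F(y',z')-F(y,z)\|_\mu\le|y'-y|\,\kappa(z')+\kappa(y)\,|z'-z| .
\end{equation}
So Proposition~\ref{prop} applies to $W_j=F(Z_{j-h},Z_j)$.
As before, the derivative in the earlier variable contributes nothing to $D$, because $Eu(Z_h,t)=0$.
The other derivative gives $D\mathbf b=\bnu_{1h}^\T\mathbf b$.
Moreover $E[W_h\bfm_h]=\bnu_{2h}$, since $E[\bfm_h\mid\cF_{h-1}]=\mathbf 0$.
Therefore
\begin{equation}\label{eq-main}
l^{-1/2}\sum_{j\in J_h}F(\tilde Z_{j-h},\tilde Z_j)\gid G_h+\xi_h\quad\text{in }H .
\end{equation}

\emph{The initial values.}
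For every $\varepsilon>0$ there is a constant $c_\varepsilon$ with $\kappa(z)\le c_\varepsilon+\varepsilon|z|$.
Under the first alternative in \eqref{eq-alt} we may even take $\varepsilon=0$.
By \eqref{eq-lip}, Assumption~\ref{a3}, Cauchy--Schwarz and \eqref{eq-l2} with $\psi(z)=z$,
\[
\sum_{j\in J_h}\|F(\hat Z_{j-h},\hat Z_j)-F(\tilde Z_{j-h},\tilde Z_j)\|_\mu\le o_P(\sqrt n)+\varepsilon\sum_{j\in J_h}(|e_{j-h}Z_j|+|Z_{j-h}e_j|).
\]
Under either alternative the left side is thus $o_P(\sqrt n)$, and \eqref{eq-main} holds with $\hat Z$ in place of $\tilde Z$.

\emph{The centering.}
We show that $\sqrt n\,\|\bar u_1\bar u_2\|_\mu=o_P(1)$.
By \eqref{eq-close} and Assumption~\ref{a3}, the event
\[
A_n=\Big\{\sum_{j\in J_0}|\hat Z_j-Z_j|\le K\sqrt n,\ \ \sum_{j\in J_0}|\hat Z_j|\le Kn\Big\}
\]
has probability arbitrarily close to one for all large $n$ when $K$ is large.
On $A_n$, each $\bar u_r(s)$, $r=1,2$, is within $c|s|/\sqrt n$ of an average of $N$ independent copies of $u(Z_0,s)$.
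That variable is centered, bounded by $2$, and has variance at most $\sigma^2s^2$.
Hence
\[
E[|\bar u_r(s)|^2\ind_{A_n}]\le cs^2/n,\qquad E[|\bar u_r(s)|^4\ind_{A_n}]\le c(1+s^4)/n^2 .
\]
By \eqref{eq-u} we also have $|\bar u_2(t)|\le c(1\wedge|t|)$ on $A_n$.
Combining this with the first bound, and applying Cauchy--Schwarz with the second, we get
\[
nE[|\bar u_1(s)\bar u_2(t)|^2\ind_{A_n}]\le c\min\big\{s^2(1\wedge t^2),\ (1+s^2)(1+t^2)/n\big\}.
\]
The $\mu$-integral of the right side tends to zero by \eqref{eq-W} and dominated convergence, which proves the claim.
In view of \eqref{eq-C}, $\sqrt l\,C_h\gid G_h+\xi_h$ in $H$.

\emph{The denominator.}
By \eqref{eq-lip}, \eqref{eq-l2} and Cauchy--Schwarz, $l^{-1}\sum_{j\in J_0}\|F(\hat Z_j,\hat Z_j)-F(Z_j,Z_j)\|_\mu\gip0$.
Since $E\|F(Z_0,Z_0)\|_\mu<\infty$, fact (ii) and \eqref{eq-C} show that $C_0$ converges in probability in $H$ to $EF(Z_0,Z_0)=\varphi(s+t)-\varphi(s)\varphi(t)$.
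Thus $\|C_0\|_\mu^2\gip T^Z(0)$, and the theorem follows from the continuous mapping theorem.

\end{document}
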